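# Fair $k$-Center: a $(2+\epsilon)$-Approximation in Low Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center summarizes a data set while limiting how many representatives come from each of $m$ groups. In metrics of bounded doubling dimension, the known polynomial-time streaming and MapReduce algorithms have ratio $3+\epsilon$. We lower this to $2+\epsilon$ for Euclidean data of any fixed doubling dimension and any fixed $m$. The result extends to all doubling metrics that satisfy Ptolemy's inequality, and gives a ratio below $3$ in every $\ell_p$ norm with $1<p<\infty$. The algorithms are deterministic, respect every capacity exactly, and use one pass or one communication round. Their running time is fixed-parameter tractable in $m$, the dimension and $\epsilon$. We also prove that $2$ is the optimal constant for Ptolemaic doubling metrics unless P = NP.

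## 1 Introduction

A summary of a large data set should lie close to every data point, and it should not over-represent any demographic group. Fair $k$-center (Kleindessner et al., 2019) captures both requirements.

Gan, Golin, Yang and Zhang (2023) gave $(3+\epsilon)$-approximations for this problem in the streaming and MapReduce models when the doubling dimension is bounded. Their coresets lose almost nothing. The factor $3$ comes from the static algorithm that is run on the coreset, and they asked whether it can be reduced. In general metrics it cannot, even for two groups, unless P = NP (Chuzhoy et al., 2005; Thejaswi, 2026). Thejaswi points to Euclidean and doubling metrics as settings where progress may be possible. We show that for low-dimensional Euclidean data with a fixed number of groups, one can get arbitrarily close to the classical ratio $2$ of $k$-center without fairness.

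### 1.1 Definition of the Fair $k$-Center Problem

The input is a finite set $P$ in a metric space $(\mathcal X,d)$, a group $g(p)\in\{1,\dots,m\}$ for each point, and integer capacities $\mathbf k=(k_1,\dots,k_m)$ with sum $k$. For $S\subseteq P$, the vector $\operatorname{cnt}(S)$ counts the points of $S$ in each group. We call $S$ *feasible* if $\operatorname{cnt}(S)\le\mathbf k$. Its cost is $\max_{p\in P}d(p,S)$. The least cost of a feasible set is $OPT$, which we assume is finite.

In the one-round MapReduce model, $P$ is split among processors, and each sends one message to a coordinator. In the one-pass streaming model, the points arrive one at a time, and a solution may be requested after any arrival.

Our ratio is a geometric constant $\lambda\in[2,3]$ of the metric, given by the *lens property* of Definition 2.2.

**Theorem 1.1.** *Let the metric have doubling dimension at most $D$ and the $\lambda$-lens property, and let $0<\epsilon\le1$. Fair $k$-center has deterministic $(\lambda+\epsilon)$-approximation algorithms that use*

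1. *one MapReduce round, in which each processor sends at most $mk(40/\epsilon)^D$ points; or*
2. *one pass, storing $O(mk(320/\epsilon)^D)$ points.*

*The summary $Q$ is built in polynomial time. The centers are computed from it in time $F(m,D,\epsilon)\,|Q|^{O(1)}$, where the exponent is an absolute constant.*

The consequences and limits are as follows.

- **Ratio $2+\epsilon$.** We have $\lambda=2$ in every Ptolemaic metric. This covers $\mathbb R^d$ for every fixed $d$, and Euclidean data of bounded doubling dimension in any ambient dimension.
- **Other norms.** We have $\lambda<3$ in $\ell_p$ for $1<p<\infty$. For example, $\lambda<2.37$ in $\ell_3$. We obtain no improvement for $\ell_1$ or $\ell_\infty$.
- **Hardness.** The constant $2$ cannot be lowered for the class of Ptolemaic doubling metrics. If we restrict neither $m$ nor $\lambda$, then $3$ cannot be lowered in bounded doubling dimension (Section 6).

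The function $F$ is triply exponential, so the contribution is theoretical.

Our main tool is a partition of the coreset into parts of bounded size, each served by its own centers. Cutting the instance creates a need for extra centers along the cuts. We show that wherever cutting can be costly, a center of the required group can be *saved* by relaxing the radius from $1$ to $\lambda$. The savings inside the parts then pay for the cuts.

### 1.2 Related Works

Static $3$-approximations are due to Chen et al. (2016) and Jones et al. (2020). The closest work to ours is Gan et al. (2023), whose summaries have the same size $mk(O(1/\epsilon))^D$. Ratio $3+\epsilon$ in doubling metrics is also known for matroid center with outliers (Ceccarello et al., 2023), under deletions (Pellizzoni et al., 2023), and in sliding windows (Ceccarello et al., 2025). Exhaustive search on such a coreset gives $1+\epsilon$, but takes time exponential in $k$.

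Without a bound on the dimension, Guo et al. (2026) give a one-pass $(5+\epsilon)$-approximation. For Euclidean inputs, Lin et al. (2026) give one-pass ratio $4.42$ in polynomial time, and static ratio $1+\sqrt2$ in time exponential in $k$. Nagarajan et al. (2020) obtain $1+\sqrt3$ for Euclidean $k$-supplier, which has no group capacities.

Several of our ingredients are borrowed. The partitions adapt shifting (Hochbaum & Maass, 1985) and padded decompositions (Gupta et al., 2003). Covering a cover, instead of the points themselves, appears in Panigrahy & Vishwanathan (1998). Lemma 3.7 follows the Steinitz-lemma approach of Eisenbrand & Weismantel (2020). The coresets of Sections 4 and 5 are essentially those of Gan et al. The new ingredients are the saving lemma (Lemma 3.3) and the accounting built on it.

## 2 Notation and Terminology

We assume that $\lambda$ and an integer bound $D\ge1$ are given. Thus every ball is covered by $2^D$ balls of half its radius. We write $B(v,t)$ for the closed ball within the point set under discussion. A set $S$ *$t$-covers* $W$ if every point of $W$ is within distance $t$ of $S$. A *$t$-net* of $W$ is a maximal subset with pairwise distances greater than $t$, so it $t$-covers $W$. The $j$-th unit vector is $e_j$.

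**Lemma 2.1.** *For $0<t\le R$, a subset of a ball of radius $R$ with pairwise distances greater than $t$ has at most $(4R/t)^D$ points.*

*Proof.* Halve the radius $\lceil\log_2(2R/t)\rceil$ times. Each resulting ball contains at most one of the points. ∎

**Definition 2.2 (Lens property).** Let $2\le\lambda\le3$. A metric has the *$\lambda$-lens property* if, whenever $x\ne y$ and $d(w,x),d(w,y)\le d(x,y)$, every point $v$ satisfies
$$d(v,w)\le\lambda\max\{d(v,x),d(v,y)\}.$$

A metric is *Ptolemaic* if all quadruples satisfy
$$d(v,w)\,d(x,y)\le d(v,x)\,d(w,y)+d(v,y)\,d(w,x).$$
Euclidean spaces are Ptolemaic, as are all CAT(0) spaces (see Foertsch et al., 2007).

**Lemma 2.3.** *Every metric has the $3$-lens property, and every Ptolemaic metric has the $2$-lens property. For $1<p<\infty$ and $q=\max\{p,p/(p-1)\}$, the space $\ell_p$ has the lens property with*
$$\lambda=\bigl(1+(2^q-1)^{1/(q-1)}\bigr)^{1-1/q}<3.$$
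(Proof in the appendix.)

## 3 Partition Technique

In this section the target radius is $1$, and *dominates* means $1$-covers. Two distinct points are *adjacent* if their distance is at most $1$. Paths, cliques and components refer to this graph. An *induced triple* is an induced path on three vertices.

**Theorem 3.1.** *Let $V$ be a finite set in which distinct points of the same group are more than $\theta$ apart, where $0<\theta\le1$. If a feasible set $O\subseteq V$ dominates $V$, then a feasible set that $\lambda$-covers $V$ can be found in time $F_0(m,D,\theta)\,|V|^{O(1)}$.*

By Lemma 2.1, a ball of radius $t\ge1$ contains at most $\beta(t)=\lceil m(4t/\theta)^D\rceil$ points of $V$. Put
$$\Delta=\beta(16),\qquad \eta=2^{-\Delta}\Delta^{-3}.$$

### 3.1 Saving a Center

**Definition 3.2.** A *pattern at $f\in V$* is a subset of $B(f,8)$ that dominates $B(f,7)$. A *move* on a pattern $A$ is a pair $(X,Y)$ of subsets of $B(f,6)$ such that

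- $X\subseteq A$, and
- $(A\setminus X)\cup Y$ $\lambda$-covers every point dominated by $X$.

The *effect* of the move is $\operatorname{cnt}(Y)-\operatorname{cnt}(X)$.

The next lemma is the only place where the lens property is used.

**Lemma 3.3.** *Let $A_0,A_1,A_2$ be patterns at $f$ whose union $U$ contains an induced triple through $f$. Let $K$ be the component of $f$ in $U\cap B(f,6)$. Then one of the three patterns has a move $(X,Y)$ with $X,Y\subseteq K$ and $|X|=|Y|+1$.*

*Proof.* Subscripts of patterns are taken modulo $3$, as are all congruences below. If some $u\in K\cap B(f,5)$ is dominated by two distinct points $x,x'$ of one pattern, then $(\{x,x'\},\{u\})$ is the required move.

Otherwise each $u\in K\cap B(f,5)$ has exactly one dominator $\pi_i(u)$ in each $A_i$. Assume $f\in A_0$. Set $u_0=f$, and define $u_{t+1}=\pi_{t+1}(u_t)$ as long as $u_t\in B(f,5)$. Then $u_t\in A_t\cap K$, and consecutive terms are equal or adjacent. We choose indices $a,b$ with $b\equiv a+1$ and $b\ge a+4$.

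*Case 1: some term $u_b$ with $b\equiv1$ has $d(u_0,u_b)>2$.* Take the least such $b$, and let $a=0$. Then $b\ge4$, and by minimality $u_0,\dots,u_b\in B(f,5)$. Among these terms, those with congruent indices are distinct. Indeed, if $u_s=u_t$ with $s\equiv t$ and $s<t\le b$, then $u_b=u_{b-(t-s)}$, contradicting minimality.

*Case 2: there is no such term.* The sequence is then infinite and stays in $B(f,3)$. The pair $(u_t,\,t\bmod3)$ determines the next pair. It also determines the previous one, since $u_{t-1}=\pi_{t-1}(u_t)$. Hence the pairs repeat with a least period $n\equiv0$, and they are distinct within a period.

If $n=3$, then $\{u_0,u_1,u_2\}$ is a clique with no other neighbor in $U$. This contradicts the existence of the induced triple. So $n\ge6$. Then $u_4\ne u_1=\pi_1(u_0)$, and therefore $d(u_0,u_4)>1$.

Choose $a\not\equiv b$ to maximize $d(u_a,u_b)$. By symmetry and periodicity we may assume $b\equiv a+1$ and $a<b<a+n$. The maximum exceeds $1$, so $b\ge a+4$.

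In both cases, let
$$X=\{u_a,u_{a+3},\dots,u_{b-1}\}\subseteq A_a,\qquad Y=\{u_{a+2},u_{a+5},\dots,u_{b-2}\}.$$
Then $|X|=|Y|+1$, and $Y$ dominates $u_{a+1},\dots,u_{b-1}$.

It remains to cover each point $v$ dominated by $X$. If $v$ is dominated by $X\setminus\{u_a\}$, then $d(v,Y)\le2$. So assume $d(v,u_a)\le1$. Let $w\in A_{a+1}$ dominate $v$. Since $w\in B(f,7)$, some $w'\in A_a$ dominates $w$. If $w'\notin X$, then $w'$ is kept and $d(v,w')\le2$.

Otherwise $w'=u_t$ for some $t\in\{a,a+3,\dots,b-1\}$, and uniqueness gives $w=u_{t+1}$. If $t+1<b$, then $Y$ dominates $w$, so $d(v,Y)\le2$.

The only remaining possibility is that $v$ is within distance $1$ of both $u_a$ and $u_b$. This is impossible in Case 1. In Case 2, the index $a+2$ is congruent to neither $a$ nor $b$. By maximality, $u_{a+2}$ is within distance $d(u_a,u_b)$ of both $u_a$ and $u_b$. The lens property gives $d(v,u_{a+2})\le\lambda$, and $u_{a+2}\in Y$. ∎

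This move may increase the count of some groups. Further moves cancel the increase and transfer the saving to the group of $f$.

**Lemma 3.4.** *Under the hypothesis of Lemma 3.3, there is a list of at most $\Delta^2$ moves, each on one of $A_0,A_1,A_2$, whose effects sum to $-e_{g(f)}$.*

*Proof.* Begin the list with the move $(X,Y)$ of Lemma 3.3. If $u,u'\in K$ are adjacent, then $(\{u\},\{u'\})$ is a move on any of the patterns containing $u$. Along a simple path in $K$ from $y$ to $x$, the effects of these moves sum to $e_{g(x)}-e_{g(y)}$.

List the points of $Y$ followed by $f$, and match the entries bijectively to $X$. For each matched pair, append the moves along such a path. The appended effects sum to $\operatorname{cnt}(X)-\operatorname{cnt}(Y)-e_{g(f)}$. The list has at most $1+\Delta(\Delta-1)\le\Delta^2$ moves. ∎

The moves in this list will be used as equally likely alternatives. They are never applied one after another.

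### 3.2 Constructing the Partitions

For an integer scale $R$, define
$$\delta(R)=\frac{22\,m\,12^D}{R},\qquad M(R)=\beta(2R+2),\qquad \Gamma(R)=(2mM(R)+1)^{m+2}.$$
Let $R_0,\dots,R_m$ be the least positive integers with
$$\delta(R_0)\le\frac{\eta}{8\Delta^2},\qquad \delta(R_{i+1})\le\frac{\eta}{8\Delta^2\,\Gamma(R_i)}.\tag{1}$$
Since $\Gamma\ge1$ is nondecreasing, $11\le R_0\le\dots\le R_m$.

**The linear program.** There is a variable $y_u$ for each $u\in V$. For each $w\in V$, further variables describe a probability distribution $\mu_w$ on the subsets of $B(w,2R_m+3)$ that dominate $B(w,2R_m+2)$. The constraints are
$$\Pr_{A\sim\mu_w}[u\in A]=y_u\quad\bigl(u\in B(w,2R_m+3)\bigr),\qquad \sum_{u:\,g(u)=j}y_u\le k_j\quad(1\le j\le m).\tag{2}$$
The set $O$ yields a solution. Fix any solution $(y,\mu)$.

**Anchors.** Let $H=\{u:y_u\ge1/\Delta\}$ be the set of *heavy* points. Each ball $B(v,1)$ has $y$-mass at least $1$, so it contains a heavy point $h(v)$. For $f\in H$ we take $h(f)=f$.

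In every component of $H$ that is a clique, fix one representative. If $h(v)$ lies in such a component, let $\phi(v)$ be its representative. Otherwise let $\phi(v)=h(v)$. Then
$$d(v,\phi(v))\le2,\qquad \phi(h(v))=\phi(v).$$

**Partitions.** For each scale $R$, fix an ordered $R$-net of $V$. For $\rho\in\{R,\dots,2R-1\}$, assign each point $v$ to the first net point $w$ with $d(\phi(v),w)\le\rho$. Call the resulting partition $\mathcal T(R,\rho)$. The part of $w$ lies in $B(w,2R+2)$, so it has at most $M(R)$ points. The points $v$ and $h(v)$ always lie in the same part.

A *selection* chooses, for each part $C$, a subset of $C$ that $\lambda$-covers $C$. We identify a selection with the union of these subsets.

> **Algorithm 1: Static algorithm**
> 1. Solve (2), and report failure if it is infeasible. Compute $H$ and $\phi$.
> 2. For each $R\in\{R_0,\dots,R_m\}$ and each $\rho\in\{R,\dots,2R-1\}$:
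>    - for each part $C$ of $\mathcal T(R,\rho)$, list the count vectors of all subsets of $C$ that $\lambda$-cover $C$;
>    - search for a feasible selection using Lemma 3.7(b), and return it if one exists.
> 3. Report failure.

### 3.3 Paying for the Cuts

The following quantities are used only in the analysis. Let $z=(y+\mathbf 1_O)/2$. By convexity, $z$ satisfies (2) with some distributions $\nu_w$.

For $f\in H$, let $s(f)$ be the maximum of $\min_{u\in\Pi}z_u$ over all induced triples $\Pi$ containing $f$. If there is no such triple, let $s(f)=0$. Put
$$N_j=\sum_{f\in H:\ g(f)=j}s(f).$$
These numbers do not depend on $R$ or $\rho$. They control both the cost of the cuts and the available savings.

**Lemma 3.5.** *If $f\in H$ lies in the part $C$, then $\sum_{u\in B(f,1)\setminus C}z_u\le2\Delta^2s(f)$.*

*Proof.* It suffices to show that $s(f)\ge z_u/(2\Delta)$ for each $u\in B(f,1)\setminus C$. Note that $z_u\le1$, and that heavy points have $z$-value at least $1/(2\Delta)$.

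Every vertex of a connected non-complete graph lies on an induced triple. So if the component of $f$ in $H$ is not a clique, then $s(f)\ge1/(2\Delta)$.

Suppose the component is a clique. Since $u\notin C$, we have $\phi(u)\ne\phi(f)$, so $h(u)$ lies in another component of $H$. Hence $d(f,h(u))>1$, and $f,u,h(u)$ is an induced triple. This gives $s(f)\ge\min\{z_u,1/(2\Delta)\}\ge z_u/(2\Delta)$. ∎

**Lemma 3.6.** *Let $R\in\{R_0,\dots,R_m\}$ and $\delta=\delta(R)$. For some $\rho$, the partition $\mathcal T(R,\rho)$ has both*

*(a) a selection $T$ with $\operatorname{cnt}_j(T)\le k_j+4\Delta^2\delta N_j$ for all $j$, and*

*(b) a random selection $T'$ with $\mathbb E[\operatorname{cnt}_j(T')]\le k_j-\eta N_j/2$ for all $j$.*

*Proof.* **Choosing $\rho$.** Call $f\in H$ *interior* if $B(f,9)$ lies in one part. Otherwise call it a *boundary* point.

If $f$ is a boundary point, then for some net point $w$ the ball $B(w,\rho)$ contains some but not all of $B(f,11)$. Hence
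$$d(f,w)-11\le\rho<d(f,w)+11.$$
Such a $w$ lies in $B(f,3R)$, which contains at most $12^D$ net points. So $f$ is a boundary point for at most $22\cdot12^D$ values of $\rho$, which is a $\delta/m$ fraction of them.

Let $N_j^\partial$ be the contribution of the boundary points to $N_j$. The average over $\rho$ of $\sum_{j:N_j>0}N_j^\partial/N_j$ is at most $\delta$. We can therefore fix $\rho$ so that $N_j^\partial\le\delta N_j$ for all $j$.

**Restricting a solution to a part.** If $A$ dominates the part $C$, define
$$A^C=(A\cap C)\cup\{f\in H\cap C:\ A\cap B(f,1)\not\subseteq C\}.$$
This set dominates $H\cap C$. Since $h(v)\in C$ for all $v\in C$, it $2$-covers $C$. Only boundary points are added to $A\cap C$.

**Proof of (a).** Take $T=\bigcup_CO^C$. Since $\mathbf 1_O\le2z$, Lemma 3.5 shows that at most $4\Delta^2N_j^\partial$ points of group $j$ are added to $O$.

**Proof of (b).** Let $C$ be the part of the net point $w$. Draw $A\sim\nu_w$ and start from $A^C$. By Lemma 3.5, the expected count of group $j$, summed over all parts, is at most $k_j+2\Delta^2\delta N_j$.

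Consider an interior point $f\in C$ with $s(f)>0$, and put $\sigma_f=2^{-\Delta}s(f)$. The set $A\cap B(f,8)$ is a pattern at $f$, and it takes at most $2^\Delta$ values. Each vertex of the triple defining $s(f)$ belongs to $A$ with probability at least $s(f)$. So each of these vertices belongs to some pattern of probability at least $\sigma_f$. Apply Lemma 3.4 to three such patterns, and fix the resulting list of moves for $f$.

Greedily split these points $f$ into $\Delta$ possibly empty classes, so that points of one class are more than $16$ apart. Independently of $A$, choose one class uniformly and call its points *active*. At each active $f$, choose a position in $\{1,\dots,\Delta^2\}$ uniformly. Suppose the list for $f$ has a move $(X,Y)$ at this position, on a pattern of probability $p$. If $A\cap B(f,8)$ equals that pattern, then with probability $\sigma_f/p$ remove $X$ and insert $Y$. In all other cases do nothing at $f$.

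The resulting set lies in $C$. The balls $B(f,8)$ around active points are disjoint, so the moves do not interfere. To check that each $v\in C$ is still $\lambda$-covered, we distinguish two cases.

- If $v$ is within distance $8$ of an active point, then $B(v,1)\subseteq C$. So $v$ has a dominator in $A\cap C$. Either this dominator is kept, or the move that removes it covers $v$ within $\lambda$.
- Otherwise, take a point of $A^C$ within distance $2$ of $v$. It is more than $6$ from every active point, so it is kept.

Each move in the list for $f$ is performed with probability exactly $\sigma_f/\Delta^3=\eta s(f)$. A move changes the count vector by at most its effect, coordinatewise. By Lemma 3.4, the expected change at $f$ is thus at most $-\eta s(f)e_{g(f)}$. Summing over interior points gives
$$\mathbb E[\operatorname{cnt}_j(T')]\le k_j+2\Delta^2\delta N_j-\eta(1-\delta)N_j\le k_j-\eta N_j/2,$$
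where the last step uses $\delta\le\eta/(8\Delta^2)\le1/4$. ∎

### 3.4 Meeting the Capacities Exactly

Part (a) is useful for groups with small $N_j$, and part (b) for groups with large $N_j$. The next lemma combines the two.

**Lemma 3.7.** *Let $\mathcal A_1,\dots,\mathcal A_n\subseteq\{0,\dots,M\}^m$ be nonempty, and let $\Gamma=(2mM+1)^{m+2}$. A choice takes one vector from each set.*

*(a) Let $J\subseteq\{1,\dots,m\}$. Suppose some choice has sum at most $k_j$ in each coordinate $j\notin J$. Suppose also that some random choice has expected sum at most $k_j$ for $j\notin J$, and at most $k_j-\Gamma$ for $j\in J$. Then some choice has sum at most $\mathbf k$.*

*(b) In time $\Gamma^{O(m)}n^{O(1)}$ one can find a choice with sum at most $\mathbf k$, or decide that none exists.*

(Proof in the appendix.)

*Proof of Theorem 3.1.* By (1), the $m+1$ intervals
$$\Bigl[\frac1{4\Delta^2\delta(R_i)},\ \frac{2\Gamma(R_i)}\eta\Bigr),\qquad 0\le i\le m,$$
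are pairwise disjoint. One of them contains none of $N_1,\dots,N_m$. Let $R$ be its scale, and let $J=\{j:N_j\ge2\Gamma(R)/\eta\}$. Take $\rho$, $T$ and $T'$ from Lemma 3.6.

For $j\notin J$ we have $4\Delta^2\delta(R)N_j<1$, so integrality gives $\operatorname{cnt}_j(T)\le k_j$. The expected count of $T'$ is at most $k_j$ for all $j$, and at most $k_j-\Gamma(R)$ for $j\in J$. By Lemma 3.7, $\mathcal T(R,\rho)$ has a feasible selection, and Algorithm 1 succeeds.

The program (2) has $O(2^{\beta(2R_m+3)}|V|)$ variables. There are at most $(m+1)R_m$ partitions, and each part has at most $2^{M(R_m)}$ subsets. Together with Lemma 3.7(b), this gives the running time. Since $R_0=2^{O(\Delta)}$ and $R_{i+1}\le R_i^{O(mD)}$, we may take
$$F_0=\exp\exp\exp\bigl(O(m\log(2mD)+D\log(2/\theta))\bigr).\qquad∎$$

We now apply Theorem 3.1 to a summary of $P$.

**Definition 3.8 (Coreset).** A set $Q\subseteq P$ is a *$\gamma$-coreset* if every $p\in P$ is within distance $\gamma\,OPT$ of a point of $Q$ from the same group.

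**Lemma 3.9.** *From an $(\epsilon/5)$-coreset $Q$ one can compute a feasible set of cost at most $(\lambda+\epsilon)OPT$ in time $F(m,D,\epsilon)|Q|^{O(1)}$.* (Proof in the appendix.)

From now on, $\gamma=\epsilon/5$.

## 4 The MapReduce Setting

> **Algorithm 2: Processor $t$, holding $P_t$**
> 1. Choose up to $k$ points by farthest-first traversal (Gonzalez, 1985). Let $r_t$ be their covering radius on $P_t$.
> 2. Send a $(\gamma r_t/2)$-net of each group of $P_t$ to the coordinator.

**Lemma 4.1.** *Each message has at most $mk(8/\gamma)^D$ points, and the union of the messages is a $\gamma$-coreset.*

*Proof.* If $r_t=0$, the processor has at most $k$ points and sends all of them. Otherwise the chosen points, together with a point farthest from them, are $k+1$ points at pairwise distance at least $r_t$. Two of them share an optimal center, so $r_t\le2\,OPT$. This gives the coreset property. The size bound follows by applying Lemma 2.1 to each group in each of the $k$ balls of radius $r_t$. ∎

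The coordinator applies Lemma 3.9 to the union. This proves part 1 of Theorem 1.1.

## 5 The Dynamic/Streaming Setting

We track the scale with a variant of the doubling algorithm of Charikar et al. (2004). Initially $r=0$, and the sets $Z,Q_1,\dots,Q_m$ are empty. The distance to an empty set is infinite.

> **Algorithm 3: Processing a new point $p$**
> 1. If $d(p,Z)>r$, add $p$ to $Z$.
> 2. If $d(p,Q_{g(p)})>\gamma r/8$, add $p$ to $Q_{g(p)}$.
> 3. If $|Z|=k+1$, set $r$ to twice the least pairwise distance in $Z$. Then replace $Z$ by an $r$-net of $Z$, and each $Q_j$ by a $(\gamma r/8)$-net of $Q_j$.

**Lemma 5.1.** *After each arrival, $Q=\bigcup_jQ_j$ is a $\gamma$-coreset of the points read so far, and $|Q|\le mk(64/\gamma)^D$.*

*Proof.* The algorithm maintains two invariants.

- The set $Z$ has at most $k$ points, at pairwise distances greater than $r$. It $2r$-covers all points read.
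- Each $Q_j$ has pairwise distances greater than $\gamma r/8$. It $(\gamma r/4)$-covers the points read from group $j$.

Step 3 replaces $r$ by some $r'>2r$, and removes at least one point of the closest pair of $Z$. Both covering bounds survive because $2r+r'\le2r'$.

If $r>0$, the input read so far contains $k+1$ points at pairwise distance at least $r/2$. So $r\le4\,OPT$, and $Q$ is a $\gamma$-coreset. Lemma 2.1, applied to the balls of radius $2r$ around $Z$, bounds its size. If $r=0$, there are at most $k$ points and all are stored. ∎

A request for a solution is answered by Lemma 3.9. This completes the proof of Theorem 1.1.

## 6 Lower Bounds

**Theorem 6.1.** *For every $\epsilon>0$ there is a constant $D$ such that $(2-\epsilon)$-approximation is NP-hard in Ptolemaic metrics of doubling dimension at most $D$, even for $m=1$.*

**Theorem 6.2.** *There is a constant $D$ such that, when $m$ is part of the input, approximation within any factor below $3$ is NP-hard in metrics of doubling dimension at most $D$.*

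Both proofs are in the appendix. The second adapts the layering idea of Chuzhoy et al. (2005). It shows that, unless P = NP, any improvement on the constant $3$ of Gan et al. must restrict the metric or the groups.

## 7 Future Direction

Theorem 6.2 shows that our two restrictions cannot both be dropped. We do not know whether either can be dropped alone. In particular, ratio $2+\epsilon$ remains open for arbitrary doubling metrics with fixed $m$, and for Euclidean metrics with unbounded $m$. The metrics of Theorem 6.1 need not be Euclidean, so a Euclidean ratio below $2$ is not excluded. A practical algorithm would also need a much smaller $F$.

## A Some Proofs

**Proof of Lemma 2.3.** Scale so that $\max\{d(v,x),d(v,y)\}=1$. In any metric, $d(v,w)\le d(v,x)+d(x,y)\le3$. In a Ptolemaic metric, dividing Ptolemy's inequality by $d(x,y)$ gives $d(v,w)\le2$.

In $\ell_p$, Clarkson's inequalities give
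$$\Bigl\|\frac{a+b}2\Bigr\|^q+\Bigl\|\frac{a-b}2\Bigr\|^q\le\max\{\|a\|,\|b\|\}^q.$$
Let $c=(x+y)/2$ and $t=\|x-y\|/2$. Then $\|v-c\|\le(1-t^q)^{1/q}$ and $\|w-c\|\le t(2^q-1)^{1/q}$. By Hölder's inequality, their sum is at most the $\ell_{q/(q-1)}$-norm of the vector $(1,(2^q-1)^{1/q})$. This norm is the stated $\lambda$. It is at least the $\ell_q$-norm of the vector, which is $2$, and at most its $\ell_1$-norm, which is below $3$. ∎

**Proof of Lemma 3.7.** We use the Steinitz lemma in the following form (Grinberg & Sevast'yanov, 1980). Vectors in $[-M,M]^m$ with sum zero can be ordered so that all partial sums lie in $[-mM,mM]^m$. In a minimal nonempty zero-sum family these partial sums are distinct. Such a family of integer vectors therefore has at most $(2mM+1)^m$ members.

(a) Let $\kappa=\mathbf k-\Gamma\mathbf 1_J$. The polytope
$$x\ge0,\qquad \sum_{a\in\mathcal A_i}x_{i,a}=1\quad(1\le i\le n),\qquad \sum_{i,a}x_{i,a}\,a\le\kappa$$
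is nonempty. A vertex has at most $n+m$ positive coordinates, so it is fractional for at most $m$ indices $i$. Rounding those indices arbitrarily gives a choice $(c_i)$ with $\sum_ic_i\le\kappa+mM\mathbf 1$.

Let $(a_i)$ be the choice that meets the capacities outside $J$. Working only in the coordinates outside $J$, put
$$u_i=a_i-c_i,\qquad w=\sum_iu_i,\qquad q=\mathbf k-\sum_ic_i.$$
Then $w_j\le q_j$ and $q_j\ge-mM$. For each such coordinate $j$, append $|w_j|$ copies of $-\operatorname{sign}(w_j)e_j$ to the family $(u_i)$. The enlarged family sums to zero. Split it into minimal zero-sum pieces.

For each $j$ with $q_j<0$, mark $|q_j|\le|w_j|$ of the appended copies of $e_j$. At most $m^2M$ vectors are marked. Let $I$ be the set of indices $i$ for which $u_i$ lies in a piece with a marked vector. Then
$$|I|\le m^2M(2mM+1)^m.$$
The sum $\sum_{i\in I}u_i$ is the negative of the sum of the appended vectors in these pieces. Its $j$-th coordinate therefore lies between $0$ and $w_j$, and so is at most $q_j$ when $q_j\ge0$. When $q_j<0$, the marked vectors ensure the same bound.

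Replace $c_i$ by $a_i$ for all $i\in I$. The capacities outside $J$ now hold. For $j\in J$, the new sum is at most $k_j-\Gamma+mM+M|I|\le k_j$.

(b) Compute $(c_i)$ as above with $J=\emptyset$, and reject if the polytope is empty. If a feasible choice exists, the argument for (a) gives one, $(a'_i)$, that differs from $(c_i)$ in at most $\Gamma/M$ places. All prefix sums of $(a'_i-c_i)$ then lie in $[-\Gamma,\Gamma]^m$. Dynamic programming over these prefix sums finds a feasible choice. ∎

**Proof of Lemma 3.9.** Let $\gamma=\epsilon/5$, and let $r^*$ be the optimum of the instance $Q$. Replacing each optimal center of $P$ by a nearby coreset point of its group shows that $r^*\le(1+\gamma)OPT$.

If $Q$ itself is feasible, return it. Otherwise $r^*$ is a positive distance between two points of $Q$. Try all such distances $r$ in increasing order. For each, let $V$ be the union of $(\gamma r/5)$-nets of the groups of $Q$. Run Algorithm 1 on $V$, with unit length $(1+\gamma/5)r$ and $\theta=\gamma/6$. Return the first solution found.

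For $r=r^*$, moving the optimal centers of $Q$ to their nets gives a feasible set that dominates $V$. So Theorem 3.1 guarantees success at some $r\le r^*$. The output covers $Q$ within
$$\lambda(1+\gamma/5)r+\gamma r/5\le(\lambda+4\gamma/5)r^*.$$
Its cost on $P$ is therefore at most
$$\bigl((\lambda+4\gamma/5)(1+\gamma)+\gamma\bigr)OPT\le(\lambda+5\gamma)OPT.\qquad∎$$

**Proof of Theorem 6.1.** Dominating set is NP-hard on finite induced subgraphs of the grid $\mathbb Z^2$ (Clark et al., 1990). Fix $q=3t+1$ with $t\ge1$. Scale such a graph by $q$, and subdivide every edge at its $3t$ inner lattice points. Subdividing an edge three times raises the domination number by exactly one. So the problem remains NP-hard on the resulting graphs $G$, which have girth at least $4q$. With $d_G$ denoting hop distance, define
$$d_1(u,v)=q\sin\bigl(\min\{d_G(u,v)/q,\ \pi/2\}\bigr),\qquad d(u,v)=\sqrt{d_1(u,v)^2+\|u-v\|_2^2/q^2}.$$

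We use three standard facts (Bridson & Haefliger, 1999, II.1.15 and II.3.14).

- A metric graph with no cycle shorter than $2\pi$ is CAT(1).
- The Euclidean cone over a CAT(1) space is CAT(0).
- A product of CAT(0) spaces is CAT(0).

Give the edges of $G$ length $2/q$, so that every cycle has length at least $8$. Then $d_1$ is the cone distance between vertices placed at distance $q/2$ from the apex. Hence $d$ is a submetric of the product of this cone with a plane, and so it is Ptolemaic.

Since $\|u-v\|_2/q\le d(u,v)\le2q\|u-v\|_2$, the doubling dimension is $O(\log q)$. Vertices adjacent in $G$ are at distance at most $\sqrt{1+q^{-2}}$. All other distinct pairs are at distance at least $q\sin(2/q)$. The ratio of these bounds tends to $2$ as $q$ grows. For a large enough constant $q$, a $(2-\epsilon)$-approximation therefore decides whether $G$ has a dominating set of size $k$. ∎

**Proof of Theorem 6.2.** We use the following consequence of the PCP theorem and parallel repetition (Feige, 1998; Raz, 1998). For every $\sigma>0$ there are a constant $c$ and a polynomial-time map from SAT formulas to graphs with these properties:

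- Degrees are at most $c$, and the vertices are divided into nonempty classes of size at most $c$.
- If the formula is satisfiable, some independent set meets every class.
- Otherwise, every independent set meets less than a $\sigma$ fraction of the classes.

Here the classes are the constraints of a bounded-degree label cover instance. The vertices of a class are its satisfying assignments, and edges join inconsistent assignments.

The *tokens* of a vertex $u$ are the pair $(u,u)$ and the pairs $(u,e)$ for the edges $e$ at $u$. Tokens with the same second entry form a group of capacity $1$. A *selector* of a class consists of one token of each vertex in the class. If a set meets every selector of a class, it contains all tokens of some vertex in that class. For a feasible set, the vertices with all their tokens chosen are independent.

Let $G_0$ be the graph for $\sigma=1/2$, with constant $c$. List the selectors of each of its classes, with repetition, as exactly $\tau=(c+1)^c$ selectors. Let $G_1,\dots,G_\tau$ be disjoint copies of the graph for $\sigma=1/(2\tau)$, built from the same formula. After replacing each graph by several disjoint copies of itself, we may assume that all of them have $n$ classes.

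For each $i\le n$, build a connected graph consisting of:

- a root;
- the tokens of class $i$ of $G_0$, each adjacent to the root;
- for $1\le t\le\tau$, the tokens of class $i$ of $G_t$, each adjacent to all of the $t$-th selector of class $i$ of $G_0$;
- for $1\le t\le\tau$ and each selector of class $i$ of $G_t$, a client adjacent to the tokens of that selector.

The roots form a group of capacity $n$, and the clients form a group of capacity $0$. Within a component use hop distance, which is at most $6$. Between components $i\ne i'$ use distance $6|i-i'|$. The components have bounded size, so this metric has bounded doubling dimension.

If the formula is satisfiable, take in each $G_t$, $0\le t\le\tau$, an independent set meeting every class. All tokens of these vertices, together with the roots, form a feasible set of cost $1$.

Suppose it is unsatisfiable, and let $S$ be feasible. Then $S$ misses a selector in more than $n/2$ classes of $G_0$. So for some $t$, it misses the $t$-th selector in more than $n/(2\tau)$ classes. For at least one of these indices $i$, it also misses a selector of class $i$ of $G_t$. Every point within distance $2$ of the corresponding client is a client or belongs to one of the two missed selectors. Hence $S$ has cost at least $3$. ∎
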